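# On the Number of Iterations of a Level Set Algorithm for Minimizing a Smooth Strongly Convex Function over a Compact Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enkhbat and Ibaraki proved that their Algorithm MIN converges when a strongly convex function is minimized over a compact, possibly nonconvex, subset of $R^n$ that avoids the unconstrained minimizer. We ask how many iterations it takes when the gradient is Lipschitz. If $\kappa$ is the condition number, convergence is at least quadratic once the relative error is below $1/\kappa$. The worst case number of iterations needed to get there from relative error at most one has order $\kappa^{1/4}$ for $n=2$, $\kappa^{1/3}(\log\kappa)^{-2/3}$ for $n=3$, and $\kappa^{1/3}$ for every $n\ge4$. We also find the exact order when the auxiliary problems are solved with a relative tolerance $\sigma\le1/2$.

## 1 Introduction

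The subject of this paper is the problem

$$f(x)\longrightarrow\min,\quad x\in D,\tag{1.1}$$

where $D\subset R^n$, $n\ge2$, is nonempty and compact, and $f$ is differentiable and satisfies

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2\quad\text{for all }x,y\in R^n,\tag{1.2}$$

with $\mu>0$ and $\kappa=L/\mu\ge2$. We assume that $f_*=\min_Df$ exceeds $f_{\min}=\min_{R^n}f$.

Global optimality conditions that use a whole level surface of $f$ go back to Strekalovsky in the case of maximization (see [12]), and Enkhbat [5] turned them into an algorithm. Conditions of this kind for minimization over an arbitrary set are due to Dietrich [2] for convex functions and to Enkhbat and Ibaraki [6] for quasiconvex functions. The paper [6] presents two parallel methods, MAX and MIN, and proves that both converge. It gives no rate, and we know of no later rate for MIN.

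Algorithm MIN resembles the method of Dinkelbach [3] for fractional programming. That method converges superlinearly (Schaible [11]), and Radzik [10] obtained logarithmic bounds on its iteration count. Radzik's argument carries over to MAX, as we note in Section 3.3. We show that MIN behaves quite differently.

For a run $x^0,x^1,\dots$ of MIN, put

$$e_k=\frac{f(x^k)-f_*}{f_*-f_{\min}},\qquad T=\min\{k\mid e_k\le1/\kappa\}.$$

Let $\sigma\in[0,1/2]$ be the relative tolerance allowed in the auxiliary problem, so that $\sigma=0$ is the exact algorithm. Define

$$W=W_n(\kappa,\sigma)=\begin{cases}\kappa^{1/4}+(\sigma\kappa)^{1/3}&\text{if }n=2,\\ (\kappa/\log^2\kappa)^{1/3}+(\sigma\kappa/\log^2\kappa)^{1/2}&\text{if }n=3,\\ \kappa^{1/3}+(\sigma\kappa)^{1/2}&\text{if }n\ge4.\end{cases}\tag{1.3}$$

We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$, and $A\asymp B$ when $A\lesssim B\lesssim A$. Our results are as follows.

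1. Every run satisfies $e_{k+1}\le\sigma e_k+\kappa e_k^2/4$ and $T\lesssim W\log(2+e_0)$ (Theorems 2.1 and 2.2).
2. For all $n$, $\kappa$ and $\sigma$ as above, some run has $e_0\le1$ and $T\gtrsim W$ (Theorem 3.1).
3. For $\sigma=0$ and large $\kappa$, the factor $\log(2+e_0)$ cannot be improved in a bound valid in all dimensions (Theorem 3.2).

We count iterations only, not the work needed to solve the auxiliary problems.

The dimension enters through a packing problem. A slow run produces points $q_i\in R^{n-1}$ with $\|q_i-q_j\|^2\ge|i-j|$ in a small ball, and conversely such points produce a slow run. The plane is the critical case of this packing problem, which explains the logarithm for $n=3$.

Several of our tools are classical. Adding a point to its normal is the device of Minty [8] and Dudley [4]. The worst case functions are finite relatives of Whitney's example [14], obtained by smooth convex interpolation as in [13].

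Section 2 solves the packing problem and proves the upper bounds. Section 3 constructs the worst case problems.

## 2 THE UPPER BOUND

### 2.1 The Algorithm

In this section we subtract a constant from $f$ so that $f_{\min}=0$. Then (1.2) gives the standard inequalities

$$2\mu f(x)\le\|f'(x)\|^2\le2Lf(x).\tag{2.1}$$

As in [6], let $E_c(f)=\{y\mid f(y)=c\}$ and

$$p(y)=\min_{x\in D}\langle f'(x),x-y\rangle,\qquad\psi(z)=\min_{y\in E_{f(z)}(f)}p(y).$$

Taking $x=y=z$ shows that $\psi\le0$ on $D$.

**Algorithm MIN($\sigma$)**

**Input:** Problem (1.1), a point $x^0\in D$ and a tolerance $\sigma\in[0,1/2]$.

**Step 1.** Put $k:=0$.

**Step 2.** Stop if $\psi(x^k)=0$. Otherwise find $y^k\in E_{f(x^k)}(f)$ with $p(y^k)\le(1-\sigma)\psi(x^k)$.

**Step 3.** Take $x^{k+1}\in D$ attaining the minimum in $p(y^k)$. Increase $k$ by one and go to Step 2. ■

For $\sigma=0$ this is Algorithm MIN of [6]. For $\sigma>0$ its steps are those of Algorithm $\epsilon$-MIN of [6] with $\varepsilon_k=\sigma|\psi(x^k)|$. A *run* is any sequence that these rules permit.

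**Definition 2.1** The *merit* of $x\in D$ at level $c>0$ is

$$m(c,x)=\max\{\langle f'(x),y-x\rangle\mid f(y)\le c\}.$$

The merit is nondecreasing in $c$. Since $f'(x)\ne0$, the maximum is attained on $E_c(f)$. For a given run we write

$$c_k=f(x^k),\qquad\Delta_k=c_k-c_{k+1},\qquad a_k=-\psi(x^k)=\max_{x\in D}m(c_k,x).$$

Convexity gives $m(c,x)\le c-f(x)$. Hence

$$a_k\le c_k-f_*,\qquad(1-\sigma)a_k\le m(c_k,x^{k+1})\le\Delta_k.\tag{2.2}$$

In particular, $c_k$ is strictly decreasing and $a_k\le2\Delta_k$.

**Example 2.1** For $f(x)=\frac12\|x\|^2$ we have $m(c_k,x)=\|x\|(\|x^k\|-\|x\|)$. The exact algorithm selects a feasible point whose norm is nearest to $\frac12\|x^k\|$. Thus a better point need not have a larger merit.

### 2.2 Definition and Properties of Spread Sequences

**Definition 2.2** A sequence $q_1,\dots,q_N\in R^d$ is *spread* if $\|q_i-q_j\|^2\ge|i-j|$ for all $i,j$. Let $R_d(N)$ be the least radius of a ball containing such a sequence.

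**Lemma 2.1** For $N\ge2$,

$$R_1(N)\asymp N,\qquad R_2(N)\asymp\sqrt N\log N,\qquad R_d(N)\asymp\sqrt N\quad(d\ge3).$$

**Proof.** *Upper bounds.* For $d=1$ take $q_i=i$.

For $d=2,3$ we construct a spread sequence of $2^{dl}$ terms in a cube of side $\ell_l$, starting from one point and $\ell_0=0$. Place $2^d$ copies of the preceding sequence in the corners of a cube of side $\ell_l=2\ell_{l-1}+2^{dl/2}$, and list the copies one after another. Points in different copies are at least $2^{dl/2}$ apart, so the result is spread. We have $\ell_l=l2^l$ for $d=2$ and $\ell_l\le4\cdot8^{l/2}$ for $d=3$. Initial segments give all values of $N$, and $R^3\subset R^d$ covers $d>3$.

*Lower bounds.* The first and last terms give $2R_d(N)\ge\sqrt{N-1}$. Distinct terms are at least $1$ apart, so $2R_1(N)\ge N-1$. It remains to treat $d=2$.

Let $A(l)$ be the infimum, over spread sequences of $4^l$ terms in the plane, of $4^{-l}$ times the area of their closed $2^l$-neighborhood. Thus $A(0)=\pi$. We claim that

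$$\sum_{l=0}^{t-1}\sqrt{A(l)}\le100A(t),\qquad t\ge1.\tag{2.3}$$

Take a spread sequence of $4^t$ terms, and let $\rho(x)$ be the distance from $x$ to it. Fix $l<t$, put $M=4^l$, and divide the indices into $4^t/M$ blocks of $M$ consecutive integers. For each block $I$ define

$$\Phi_I(x)=\min_i\Big\{\|x-q_i\|^2+\tfrac13\operatorname{dist}(i,I)\Big\}.$$

Given $x$, let $i$ attain this minimum, let $q_j$ be a nearest term to $x$, and put $s=\|x-q_i\|\ge\rho=\rho(x)$. Then

$$s^2-\rho^2\le\tfrac13|i-j|\le\tfrac13(s+\rho)^2,$$

so $s\le2\rho$. Consequently $\|\Phi_I'\|\le4\rho$ almost everywhere.

For $M\le\tau\le2M$, the compact set $\{\Phi_I\le\tau\}$ contains the $\sqrt M$-neighborhood of the spread sequence $(q_i)_{i\in I}$. Its area is therefore at least $MA(l)$. The coarea formula and the isoperimetric inequality [7] give

$$4\int_{\{\Phi_I\le2M\}}\rho\,dx\ \ge\ \int_M^{2M}\mathcal H^1(\{\Phi_I=\tau\})\,d\tau\ \ge\ 2M\sqrt{\pi MA(l)}.\tag{2.4}$$

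If $\Phi_I(x)\le2M$, then $\rho\le s\le\sqrt{2M}$, $\operatorname{dist}(i,I)\le6M$ and $|i-j|\le8M$. Hence $\operatorname{dist}(j,I)\le14M$. As $j$ does not depend on $I$, each $x$ lies in at most $30$ of the sets $\{\Phi_I\le2M\}$. Summing (2.4) over the blocks, we get

$$4^t\sqrt{A(l)}\le\frac{60}{\sqrt\pi}\int_{\{2^{-l}\rho\le\sqrt2\}}2^{-l}\rho\,dx.$$

Now sum over $l<t$. At each point the integrands form a geometric progression with sum at most $2\sqrt2$, and all domains of integration lie in $\{\rho\le2^t\}$. Since $120\sqrt{2/\pi}<100$, this proves (2.3).

By induction, (2.3) gives $A(t)\ge((t+1)/400)^2$. Let $4^t\le N<4^{t+1}$ and $R=R_2(N)$. Then $\pi(R+2^t)^2\ge4^tA(t)$, while $2^t\le\sqrt N\lesssim R$. Hence $R\gtrsim2^t(t+1)\gtrsim\sqrt N\log N$. ■

REMARK **1**. The planar case is a quantitative statement of Sard type. Suppose a function on the unit disc has a $1$-Lipschitz gradient and $N$ critical values at mutual distances at least $\delta$. Corresponding critical points, ordered by value and divided by $\sqrt{2\delta}$, form a spread sequence. So $N\log^2N\lesssim1/\delta$. This may be compared with Yomdin's bound $N\lesssim1/\delta$ [15] and with the theorem of Bates [1] that the critical values have measure zero. The Brunn–Minkowski inequality appears in recent work on critical values [16], and we claim no priority for the use of isoperimetry in this subject.

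### 2.3 Preliminary Results for the Algorithm

**Lemma 2.2** Let $x\in D$, $\Lambda=L/\|f'(x)\|^2$ and $f(x)\le c\le c'$. Then $m(c,x)\ge0$ and

$$c-f(x)\le m(c,x)+\frac\Lambda2m(c,x)^2,\tag{2.5}$$

$$m(c',x)-m(c,x)\ge\frac{c'-c}{\sqrt{1+2\Lambda(c'-f(x))}}.\tag{2.6}$$

**Proof.** Put $g=f'(x)$ and

$$\varphi(s)=\min\{f(y)\mid\langle g,y-x\rangle=s\}.\tag{2.7}$$

If $y$ attains this minimum, then $f'(y)=\tau g$ for some $\tau$. By (1.2), for all $t$,

$$\varphi(s)+\tau t\le\varphi(s+t)\le f(y+tg/\|g\|^2)\le\varphi(s)+\tau t+\frac\Lambda2t^2.$$

Thus $\varphi$ is convex, $\varphi'(s)=\tau$, and $\varphi'$ is $\Lambda$-Lipschitz. Also $\varphi(0)=f(x)$ and $\varphi'(0)=1$. So $m(\cdot,x)$ is the inverse of the restriction of $\varphi$ to $[0,\infty)$, and (2.5) follows.

On $[0,\infty)$ we have $((\varphi')^2)'\le2\Lambda\varphi'$ almost everywhere. Hence $\varphi'(s)^2\le1+2\Lambda(\varphi(s)-f(x))$, and the mean value theorem gives (2.6). ■

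We next bound, in two different ways, the number of steps with a prescribed decrease and a prescribed size of the gradient.

**Lemma 2.3** Let $\Delta,w>0$ and $Q=1+6L\Delta/w^2$. In any run, the number $\nu$ of indices $k$ with

$$\Delta<\Delta_k\le2\Delta,\qquad\|f'(x^{k+1})\|\ge w$$

satisfies $\nu\lesssim\sqrt Q+\sigma Q$.

**Proof.** List these indices in increasing order. By (2.2), each has $0\le a_k\le4\Delta$. Put $l=1+\lfloor64\sigma^2Q\rfloor$, so that $\sigma\le\frac18\sqrt{l/Q}$.

Let $i<k$ be $l$ places apart in the list, and put $c'=c_k+l\Delta$. Then $c'\le c_i$ and $c'-c_{k+1}\le3l\Delta$. Applying (2.6) to $x^{k+1}$ and using (2.2), we obtain

$$a_i\ge m(c',x^{k+1})\ge(1-\sigma)a_k+\frac{l\Delta}{\sqrt{lQ}}\ge a_k+\frac\Delta2\sqrt{l/Q}.$$

Taking every $l$-th index of the list therefore yields at most $1+8\sqrt{Q/l}$ indices. Hence $\nu\le l+8\sqrt{lQ}\lesssim\sqrt Q+\sigma Q$. ■

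**Lemma 2.4** Let $\mu=1$ and $0<\Delta\le1\le w$. In any run, the number $\nu$ of indices $k$ with

$$1\le c_{k+1}<c_k\le2,\qquad\Delta<\Delta_k\le2\Delta,\qquad w\le\|f'(x^{k+1})\|<2w\tag{2.8}$$

satisfies $\nu\le1/\Delta$. Moreover, $\nu^2\lesssim w/\Delta$ if $n=2$, and $\nu\log^2(\nu+1)\lesssim w/\Delta$ if $n=3$.

**Proof.** The first assertion holds because these steps decrease $f$ by at most $1$ in total.

Let $n\le3$, and move the unconstrained minimizer to the origin. Then $\|x\|\le2$ whenever $f(x)\le2$. At least $\nu/6$ of the gradients in (2.8) have a coordinate of largest modulus in the same position and with the same sign. After permuting and reflecting coordinates, it is the last one and is positive.

Keep every eighteenth of these indices, and call the corresponding points $x^{k+1}$, in order, $z_1,\dots,z_N$. Then $N\ge\nu/108$ and

$$f'(z_i)=\beta_i(v_i,1),\qquad w/2\le\beta_i\le2w,\qquad v_i\in R^{n-1},\quad\|v_i\|\le2.$$

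Let $i<j$ and $z_i=x^{k+1}$. By convexity,

$$\langle f'(z_i),z_i-z_j\rangle\ge f(z_i)-f(z_j)\ge18(j-i)\Delta.$$

Since $f(z_i)\le c_k$ and $z_j\in D$, we also have

$$\langle f'(z_j),z_i-z_j\rangle\le m(c_k,z_j)\le a_k\le4\Delta.$$

Divide these inequalities by $\beta_i$ and $\beta_j$ respectively, and subtract. The last coordinate cancels. With $\bar z$ denoting the first $n-1$ coordinates of $z$, we get

$$\langle v_i-v_j,\bar z_i-\bar z_j\rangle\ge\big(9(j-i)-8\big)\frac\Delta w\ge(j-i)\frac\Delta w.$$

As $\|u+v\|^2\ge4\langle u,v\rangle$, the points $q_i=\frac12\sqrt{w/\Delta}\,(v_i+\bar z_i)$ form a spread sequence in $R^{n-1}$. They satisfy $\|q_i\|\le2\sqrt{w/\Delta}$. Lemma 2.1 now gives both assertions if $N\ge2$. If $N\le1$, they follow from $w/\Delta\ge1$. ■

### 2.4 The Number of Iterations

**Theorem 2.1** Under the assumptions of Section 1, every run of MIN($\sigma$) satisfies

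$$e_{k+1}\le\sigma e_k+\frac\kappa4e_k^2.$$

If $\Delta_k\le(f_*-f_{\min})/(2\kappa)$, then $e_{k+1}\le1/\kappa$. A run stops only at a solution of (1.1).

**Proof.** Recall that $f_{\min}=0$. Apply (2.5) to a minimizer of $f$ on $D$, for which $\Lambda\le\kappa/(2f_*)$ by (2.1). This gives

$$c_k-f_*\le a_k+\frac{\kappa a_k^2}{4f_*},$$

which proves the last assertion. Subtracting $\Delta_k\ge(1-\sigma)a_k$ and dividing by $f_*$, we find

$$e_{k+1}\le\sigma\frac{a_k}{f_*}+\frac\kappa4\Big(\frac{a_k}{f_*}\Big)^2.$$

The other two assertions follow from $a_k\le e_kf_*$ and $a_k\le2\Delta_k$, respectively. ■

Along with $W$ from (1.3), define

$$S=W^2\ \ (n=2),\qquad S=W\log^2\kappa\ \ (n=3),\qquad S=W\ \ (n\ge4).$$

Each of the two terms in (1.3) is at most $W$, and one of them is at least $W/2$. In all three cases this gives

$$W/8\le\sqrt{\kappa/S}+\sigma\kappa/S\le2W.\tag{2.9}$$

**Theorem 2.2** Under the assumptions of Section 1, every run of MIN($\sigma$) satisfies

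$$T\lesssim W_n(\kappa,\sigma)\log(2+e_0).$$

**Proof.** Translations and dilations of $R^n$, and multiplication of $f$ by a positive constant, preserve runs, the errors $e_k$ and $\kappa$. We first normalize so that $f_*=1$.

It suffices to count the steps $k$ with $e_{k+1}>1/\kappa$. By Theorem 2.1, they have $\Delta_k>1/(2\kappa)$. The range $[1,1+e_0]$ is covered by $\lesssim\log(2+e_0)$ *bands* $[2^h,2^{h+1}]$. The number of steps for which $[c_{k+1},c_k]$ does not lie in one band is also $\lesssim\log(2+e_0)$.

Call a step *short* if $\Delta_k\le c_{k+1}/\kappa$. For the short steps being counted,

$$\frac1{2\kappa}<\Delta_k\le\frac{1+e_0}\kappa,\qquad\|f'(x^{k+1})\|^2\ge2\mu c_{k+1}\ge2L\Delta_k.$$

Lemma 2.3 with $w^2=L\Delta$ shows that each dyadic range $(\Delta,2\Delta]$ contains $\Delta_k$ for boundedly many of them. So their total number is $\lesssim\log(2+e_0)$.

It remains to show that each band contains $\lesssim W$ steps that are not short. Rescale so that the band is $[1,2]$, $\mu=1$ and $L=\kappa$. For these steps,

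$$1/\kappa<\Delta_k\le1,\qquad1\le\|f'(x^{k+1})\|\le2\sqrt\kappa.$$

They fall into $\lesssim\log^2\kappa$ classes of the form (2.8), where $\Delta$ and $w$ are powers of two.

Consider a class with $\nu$ members, and put $t=S\Delta/w$. In Lemma 2.3 we have $Q=1+6(\kappa/S)(t/w)$. By (2.9),

$$\nu\lesssim1+Ww^{-1/2}\max\{t^{1/2},t\}.\tag{2.10}$$

Lemma 2.4 gives $\nu\lesssim Wt^{-1/2}$ for $n=2$ and $\nu\le W/t$ for $n\ge4$. For $n=3$ it gives $\nu\lesssim W/t$ provided that $\nu\ge\kappa^{1/5}$. Thus, in all cases,

$$\nu\lesssim\kappa^{1/5}+Wt^{-1/2}\qquad\text{if }t\ge1.\tag{2.11}$$

Note that

$$\min\{w^{-1/2}t,\ t^{-1/2}\}\le(w^{-1/2}t)^{1/4}(t^{-1/2})^{3/4}=(wt)^{-1/8}.$$

Using (2.10) for $t\le1$, and both (2.10) and (2.11) for $t\ge1$, we obtain

$$\nu\lesssim\kappa^{1/5}+Ww^{-1/8}\min\{t,1/t\}^{1/8}.$$

For fixed $w$, the values of $t$ form a geometric progression with ratio two. Summing over $t$ and then over $w=1,2,4,\dots$ gives a total $\lesssim\kappa^{1/5}\log^2\kappa+W\lesssim W$. ■

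## 3 WORST CASE PROBLEMS

### 3.1 Construction of the Problem

We place the feasible points just inside the unit sphere and make $f$ rise steeply outside it. The merit of a point is then close to its distance from the sphere. By placing better points slightly nearer to the sphere, we make the algorithm prefer the smallest available improvement. In this construction $f_{\min}$ is not normalized to zero.

Let $N\ge2$ and $R=R_{n-1}(N+1)$. Choose a spread sequence $q_0,\dots,q_N\in R^{n-1}$ with $\|q_j\|\le R$. Put

$$\delta=\frac1{32R^2},\qquad\lambda=\frac{512N^2}{\delta(1+\sigma N)},\qquad u_j=\Big(\frac{q_j}R,\ \sqrt{1-\frac{\|q_j\|^2}{R^2}}\Big).$$

The $u_j$ are unit vectors and

$$\|u_i-u_j\|^2\ge32\delta|i-j|.\tag{3.1}$$

In particular, $N\delta\le1/8$. Define

$$s_j=\frac\delta4\Big(2-\frac jN\Big),\qquad r_j=1-s_j,\qquad x^j=r_ju_j,\qquad D=\{x^0,\dots,x^N\}.$$

Then $\delta/4\le s_j\le\delta/2$ and $r_j\ge15/16$. The numbers $b_j=r_js_j$ satisfy

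$$\delta/8\le b_j\le\delta/2,\qquad b_j-b_{j+1}\ge\frac\delta{8N}.\tag{3.2}$$

Finally, with $z_j=x^j/2$, let

$$P(z)=\max_j\Big\{\langle z_j,z\rangle-\tfrac12\|z_j\|^2-j\delta\Big\},\qquad G(x)=\min_z\Big\{P(z)+\tfrac12\|x-z\|^2\Big\},$$

$$f(x)=G(x)+\tfrac14\|x\|^2+\tfrac\lambda2\big(\max\{\|x\|-1,0\}\big)^2.\tag{3.3}$$

We use the following facts about the Moreau envelope $G$ of a finite convex function $P$ [9]. It is convex and has a $1$-Lipschitz gradient. The minimum defining $G(x)$ is attained at the point $z$ with $x-z\in\partial P(z)$, and $G'(x)=x-z$.

**Lemma 3.1** The function (3.3) satisfies (1.2) with $\mu=1/2$ and $L=\lambda+3/2$. Moreover, $f'(x^j)=x^j$, and the values $c_j=f(x^j)$ satisfy

$$\tfrac34\delta\le c_j-c_{j+1}\le\delta,\qquad\tfrac14\le c_j-f_{\min}\le1.\tag{3.4}$$

The merits satisfy

$$m(c,x^j)\ge b_j\quad\text{if }c\ge c_j+\delta/2,\tag{3.5}$$

$$m(c,x^j)\le b_j+\sqrt{2(c-c_j)/\lambda}\quad\text{if }c\ge c_j.\tag{3.6}$$

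**Proof.** The last term of (3.3) is $\lambda/2$ times the squared distance to the unit ball. It is convex, has a $\lambda$-Lipschitz gradient, and vanishes on the ball. This gives (1.2).

By (3.1),

$$\|x^i-x^j\|^2\ge r_ir_j\|u_i-u_j\|^2\ge8\delta|i-j|.$$

At $z=z_j$, the $i$-th affine function in $P$ equals $\frac12\|z_j\|^2-\frac18\|x^i-x^j\|^2-i\delta$, which is therefore largest for $i=j$. Hence $x^j-z_j=z_j\in\partial P(z_j)$, and

$$f'(x^j)=x^j,\qquad c_j=\tfrac12r_j^2-j\delta.$$

Since $r_{j+1}-r_j=\delta/(4N)$, the first part of (3.4) follows. Also $f_{\min}\le f(0)\le P(0)\le0$ and $c_j\ge\frac12(\frac{15}{16})^2-\frac18>\frac14$. Strong convexity gives $c_j-f_{\min}\le r_j^2/(2\mu)\le1$. This proves (3.4).

The sum of the first two terms of (3.3) has a $\frac32$-Lipschitz gradient, so

$$f(u_j)\le c_j+r_js_j+\tfrac34s_j^2\le c_j+\delta/2.$$

As $\langle x^j,u_j-x^j\rangle=b_j$, this proves (3.5).

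For (3.6), let $f(y)\le c$ and put $t=\langle u_j,y\rangle-1$. Then $\langle x^j,y-x^j\rangle=b_j+r_jt$, so only $t>0$ needs attention. In that case $\|y\|-1\ge t$, and convexity of the first two terms of (3.3) gives

$$c\ge c_j+b_j+r_jt+\tfrac\lambda2t^2.$$

Thus $t\le\sqrt{2(c-c_j)/\lambda}$. ■

### 3.2 The Lower Bound

**Lemma 3.2** The sequence $x^0,x^1,\dots,x^N$ is a run of MIN($\sigma$) for this problem. If $\sigma=0$, it is the only run starting at $x^0$.

**Proof.** Fix $k<N$. By (3.4) and (3.5), $m(c_k,x^{k+1})\ge b_{k+1}$. For $j\le k$ we have $m(c_k,x^j)\le c_k-c_j\le0$. For $j=k+l$ with $l\ge2$, relations (3.2), (3.4) and (3.6) give

$$m(c_k,x^j)\le b_{k+1}-\frac{l\delta}{16N}+\sqrt{2l\delta/\lambda}.$$

By the choice of $\lambda$,

$$\frac{2l\delta}\lambda=\frac{l\delta^2(1+\sigma N)}{256N^2}<\frac{l\delta^2(l+4\sigma N)}{256N^2}\le\Big(\frac{l\delta}{16N}+\frac{\sigma\delta}8\Big)^2.$$

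Since $b_{k+1}\ge\delta/8$, it follows that

$$m(c_k,x^j)<(1+\sigma)\,m(c_k,x^{k+1})\qquad\text{for all }j\ne k+1.\tag{3.7}$$

For $\sigma=0$ the next iterate maximizes the merit, so it must be $x^{k+1}$.

For general $\sigma$, choose $y^k\in E_{c_k}(f)$ attaining $m(c_k,x^{k+1})$. By (3.7), $p(y^k)\le(1-\sigma)\psi(x^k)$. We must still check that $x^{k+1}$ attains $p(y^k)$.

Put $r=r_{k+1}$ and $\tau=\langle u_{k+1},y^k\rangle$, so that $r(\tau-r)=m(c_k,x^{k+1})>0$. Strong convexity gives

$$r(\tau-r)+\tfrac14\|y^k-x^{k+1}\|^2\le c_k-c_{k+1}\le\delta.$$

Hence $\tau\le2r$ and $\|y^k-x^{k+1}\|\le2\sqrt\delta$. For $j\ge k+2$, put $d=\|u_{k+1}-u_j\|\ge\sqrt{32\delta}$. Then

$$\langle u_{k+1}-u_j,y^k\rangle\ge\tfrac12rd^2-2d\sqrt\delta\ge0.$$

Since $r_j\ge r\ge\tau/2$, we conclude that

$$\langle f'(x^j),y^k-x^j\rangle\le r_j(\tau-r_j)\le r(\tau-r).$$

For $j\le k$ the left side is nonpositive. Thus $x^{k+1}$ attains $p(y^k)$. ■

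**Theorem 3.1** Let $n\ge2$, $\kappa\ge2$ and $0\le\sigma\le1/2$. There are a function satisfying (1.2) with $L/\mu=\kappa$, a finite set $D$ with $f_*>f_{\min}$, and a run of MIN($\sigma$) such that

$$e_0\le1,\qquad T\gtrsim W_n(\kappa,\sigma).$$

Consequently, under the assumptions of Section 1, the largest value of $T$ over runs with $e_0\le1$ is $\asymp W_n(\kappa,\sigma)$.

**Proof.** Let $N=\lfloor\gamma W\rfloor$, where $\gamma\in(0,1)$ is a small absolute constant. If $N<2$, take $f(x)=\|x\|^2$ and two feasible points with values $1$ and $2$. Starting at the second gives $e_0=1$ and $T\ge1\gtrsim W$.

Otherwise use the problem of Section 3.1. Since $\log(N+1)\lesssim\log\kappa$, Lemma 2.1 gives $1/\delta\lesssim S$. With the convention $1/0=\infty$, the left inequality in (2.9) yields

$$\lambda\lesssim S\min\{N^2,N/\sigma\}\le\gamma S\min\{W^2,W/\sigma\}\lesssim\gamma\kappa.$$

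Fix $\gamma$ so small that $3\lambda\le\kappa$. As $\lambda\ge256N/\delta\ge3$, we have $2\lambda+3\le\kappa$. So (1.2) holds with $\mu=1/2$ and $L=\kappa/2$.

For the run of Lemma 3.2, (3.4) gives $e_0\le4N\delta\le1/2$ and

$$e_{N-1}\ge\tfrac34\delta>1/\lambda>1/\kappa.$$

Therefore $T=N\gtrsim W$. The last assertion follows from Theorem 2.2. ■

REMARK **1**. For $n\ge4$, any fixed tolerance $\sigma>0$ raises the exponent of $\kappa$ from $1/3$ to $1/2$. In each dimension, (1.3) shows that the worst case order of the exact algorithm is retained precisely when $\sigma=O(1/W_n(\kappa,0))$.

### 3.3 Dependence on the Starting Point

**Theorem 3.2** Let $\sigma=0$, and let $\kappa$ exceed a suitable absolute constant. For every integer $B\ge1$ there are a problem in $R^{4B}$ satisfying the assumptions of Section 1 and a run with $e_0\le16^B$ and $T\gtrsim B\kappa^{1/3}$.

**Proof.** Take the problem of Theorem 3.1 with $n=4$. Translate it and subtract a constant so that $f$ has its minimum $0$ at the origin. Then $1/4\le c_j\le1$. Since $1/\delta\lesssim N$, for large $\kappa$ we have $\sqrt{2/\lambda}=\sqrt\delta/(16N)\le\delta/100$. Thus (3.6) gives

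$$m(c,x^j)\le b_j+\frac{\delta\sqrt c}{100}.\tag{3.8}$$

On $(R^4)^B$ define

$$F(x_0,\dots,x_{B-1})=\sum_{h=0}^{B-1}16^{-h}f(4^hx_h).$$

This function has the same constants $\mu$ and $L$ as $f$. Let the feasible set consist of the points $X^{h,j}$ whose $h$-th block is $4^{-h}x^j$ and whose other blocks vanish. Then $F(X^{h,j})=16^{-h}c_j$, and these values decrease in the lexicographic order of $(h,j)$. At level $16^{-h}c$, the merit of $X^{h,j}$ is $16^{-h}m(c,x^j)$.

If $c\le16$, then (3.2) and (3.8) show that at this level every $X^{h',j}$ with $h'>h$ has merit at most

$$16^{-h}\Big(\frac\delta{32}+\frac\delta{100}\Big)<16^{-h}\frac\delta8.$$

By (3.5) and (3.7), the algorithm therefore moves from $X^{h,k}$ to $X^{h,k+1}$ whenever $k<N$.

At $X^{h-1,N}$ the level is $16^{-h}c$ with $4\le c\le16$. Here $m(c,x^0)\ge b_0$, whereas for $j>N/2$,

$$m(c,x^j)\le b_0-\frac\delta{16}+\frac\delta{25}<b_0.$$

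So the next iterate is some $X^{h,j}$ with $j\le N/2$.

A run from $X^{0,0}$ thus takes at least $BN/2\gtrsim B\kappa^{1/3}$ steps. Its initial error is at most $16^B$. As in Theorem 3.1, its error exceeds $1/\kappa$ until the last point is reached. ■

REMARK **2**. For comparison, here is Radzik's argument [10] applied to Algorithm MAX of [6]. That algorithm chooses $x^{k+1}\in D$ and $y^k\in E_{c_k}(f)$ to maximize $\langle f'(y),x-y\rangle$, where $c_k=f(x^k)$.

Let $f_{\min}=0<c_0$, let $x^*$ maximize $f$ on $D$, and put $f^*=f(x^*)$. Define $\varphi$ by (2.7) with $x=x^*$. On its increasing branch write $c_k=\varphi(-d_k)$ and $\tau_k=\varphi'(-d_k)\in(0,1]$. Testing the auxiliary problem with $x^*$ and the minimizer in (2.7), and using convexity, gives

$$\tau_kd_k\le c_{k+1}-c_k\le\tau_{k+1}(d_k-d_{k+1}).$$

While $d_k>0$, this says that $\tau_k/\tau_{k+1}+d_{k+1}/d_k\le1$. Hence $d_{k+1}/\tau_{k+1}\le d_k/(4\tau_k)$. Also $\tau_0d_0\le f^*$, and $\tau_0^2\ge c_0/(\kappa f^*)$ by (2.1). Therefore

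$$\frac{f^*-c_k}{f^*}\le\frac{d_k}{\tau_kf^*}\le4^{-k}\,\frac{\kappa f^*}{c_0}.$$

So if $f^*\le2c_0$, MAX reaches relative error $1/\kappa$ in $O(\log\kappa)$ iterations in every dimension.

## Conclusion

For smooth strongly convex objectives and compact feasible sets avoiding the unconstrained minimizer, we have found the worst case number of iterations that Algorithm MIN needs to reduce the relative error from at most $1$ to $1/\kappa$. The result is exact up to absolute constants for every $n\ge2$ and every relative tolerance $\sigma\le1/2$. The count is polynomial in the condition number, whereas that of MAX is at most logarithmic, and dimension three is a critical case. For distant starting points, our bound for the exact algorithm is sharp when the dimension is unrestricted. Its sharp form for distant starting points in a fixed dimension remains open.
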